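# How far from normal a distribution can be after trimming

Claude

*Autonomous unpublished manuscript*

**Abstract**

The trimmed Wasserstein distance to normality decreases with the trimming level whether or not a distribution has a normal core. We ask how much of this decrease is automatic. Let $D(\alpha)$ be the supremum of the squared $\alpha$-trimmed distance over all laws on the line with unit variance. We prove that $D(\alpha)=1-(2+o(1))\sqrt{\alpha\log(1/\alpha)}$ as $\alpha\to0$, two-point laws being asymptotically extremal. When only a fraction $\varepsilon\to0$ of the mass is retained, we prove that $D(1-\varepsilon)=\varepsilon^2(\log(1/\varepsilon))^{-2+o(1)}$, with bounds that differ by a factor of order $(\log\log(1/\varepsilon))^4$. The laws that give the lower bound are averages of roundings of a normal variable. They come from a Kakeya-type construction of a monotone graph that spends almost as little time near every line as monotonicity allows.

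*Key words:* Impartial Trimming, Wasserstein distance, Probability plots, Kakeya sets, Local lemma.

## 1 Introduction.

Impartial trimming lets the data decide which observations to discard. Alvarez-Esteban et al. (2008) applied it to the comparison of distributions, as an alternative to the symmetric trimming of Munk and Czado (1998). Alvarez-Esteban et al. (2010) then introduced the squared trimmed distance to normality, $\tau_\alpha(P,\mathcal N)$. They followed it as the trimming level $\alpha$ grows, taking small values as evidence of a normal core.

However, the location, the scale and the trimmed set are all chosen to improve the fit, so trimming helps every distribution. It is natural to ask how much it must help, and which distributions resist it best. Without trimming, the corresponding question goes back to Shapiro and Wilk (1965), whose statistic is minimized by a sample with all values but one equal. We have found no study of the trimmed problem.

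In this work we consider both ends of the range of $\alpha$, for laws with unit variance. Under light trimming we obtain the worst case with its sharp constant. Under heavy trimming the answer is less expected. If a fraction $\varepsilon$ is retained, a pigeonhole argument gives $\tau_{1-\varepsilon}=O(\varepsilon^2)$, while smooth laws give $O(\varepsilon^4)$. We show that fitting the scale always improves the first bound by a factor $\log^2(1/\varepsilon)$, and that the exponent 2 of this logarithm cannot be increased.

The reason is geometric. The normal probability plot of a distribution is an arbitrary monotone graph, and we need to know how much of it lies within $\delta$ of a single line. An average over slopes, as in the projection argument of Kaufman (1968), gives a mass of order at least $\delta\log(1/\delta)$. Our main task is to construct a monotone graph that gives mass $O(\delta\log(1/\delta)(\log\log(1/\delta))^2)$ to *every* such strip.

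The closest results known to us lose a third power of the logarithm. Shmerkin and Suomala (2015), continuing work of Carbery (2009), construct planar sets, not monotone graphs, carrying a measure with bounded projections, for the Hausdorff gauge $t\,|\log t\,\log|\log t||^{-3}$. Korsky (2026) constructs monotone lattice paths of length $n$ with $O(\log^3n)$ vertices on any line. Our graphs have jumps, so they do not improve his bound for lattice paths.

The idea of changing the slope by the same amount at each scale comes from the Kakeya constructions of Sawyer (1987) and Keich (1999). The use of large deviations along a net of lines follows Shmerkin and Suomala (2015). To these we add a comparison with a branching process of linear growth, and a localization by the local lemma of Erdős and Lovász (1975).

Section 2 states the results and their consequences for samples. Section 3 discusses some examples, among them the nearly extremal laws. The proofs are collected in the Appendix.

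## 2 The largest trimmed distance to normality.

### 2.1 Trimmed distance and strips.

Let $\mathcal F_2$ be the set of laws on $\mathbb R$ with finite second moment, endowed with the $L_2$-Wasserstein distance $\mathcal W_2$, and let $\mathcal N$ be the normal family. For $0\le\alpha<1$, let $\mathcal C_\alpha$ consist of the absolutely continuous $h:[0,1]\to[0,1]$ with $h(0)=0$, $h(1)=1$ and $0\le h'\le1/(1-\alpha)$. If $P$ has distribution function $F$, write $P_h$ for the law with distribution function $h\circ F$. Alvarez-Esteban et al. (2010) define
$$\tau_\alpha(P,\mathcal N)=\inf_{h\in\mathcal C_\alpha,\ Q\in\mathcal N}\mathcal W_2^2(P_h,Q_h).$$
We abbreviate this to $\tau_\alpha(P)$.

Throughout, $Z$ is a standard normal variable, with density $\phi$ and distribution function $\Phi$. The nondecreasing function $f=F^{-1}\circ\Phi$ is the normal probability plot of $P$, and $f(Z)$ has law $P$. Putting $\theta=(1-\alpha)\,h'\circ\Phi$ in the quantile formula for $\mathcal W_2$, we get
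$$\tau_\alpha(P)=\frac1{1-\alpha}\inf_{\mu,\sigma,\theta}E\big[\theta(Z)(f(Z)-\mu-\sigma Z)^2\big],\tag{1}$$
where $\mu\in\mathbb R$, $\sigma\ge0$, $0\le\theta\le1$ and $E\theta(Z)=1-\alpha$. Thus $\tau_\alpha$ is the least trimmed squares criterion of Rousseeuw (1984), applied to the probability plot. By Minkowski's inequality,
$$|\tau_\alpha^{1/2}(P)-\tau_\alpha^{1/2}(P')|\le(1-\alpha)^{-1/2}\,\mathcal W_2(P,P').\tag{2}$$

The ratio $\tau_\alpha(P)/\mathrm{Var}(P)$ is free of location and scale. Our object of study is its largest value,
$$D(\alpha):=\sup\{\tau_\alpha(P):\ \mathrm{Var}(P)=1\}.$$
Subsection 3.3 explains why we normalize by the variance before trimming.

Heavy trimming is governed by the largest mass in a strip,
$$\Theta_f(\delta):=\sup_{\mu\in\mathbb R,\ \sigma\ge0}\mathbb P\big(|f(Z)-\mu-\sigma Z|\le\delta\big).$$
Indeed, (1) shows that
$$\Theta_f(\delta)>\varepsilon\ \Rightarrow\ \tau_{1-\varepsilon}(P)\le\delta^2,\qquad \Theta_f(\delta)\le\varepsilon/2\ \Rightarrow\ \tau_{1-\varepsilon}(P)\ge\delta^2/2.\tag{3}$$

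### 2.2 Asymptotic theory.

We write $c$ and $C$ for positive absolute constants, which may change from line to line.

**Theorem 2.1** *As $\alpha\to0$,*
$$D(\alpha)=1-(2+o(1))\sqrt{\alpha\log(1/\alpha)}.$$
*The same expansion holds for $\tau_\alpha(P)/\mathrm{Var}(P)$ when $P$ is the Bernoulli law with parameter $\sqrt{\alpha/\log(1/\alpha)}$.*

For heavy trimming, put
$$\psi(\varepsilon):=\frac{\varepsilon^2}{\log^2(1/\varepsilon)\,(\log\log(1/\varepsilon))^4}.$$
The following is our main result.

**Theorem 2.2** *For all sufficiently small $\varepsilon>0$,*
$$c\,\psi(\varepsilon)\le D(1-\varepsilon)\le C\,\frac{\varepsilon^2}{\log^2(1/\varepsilon)}.$$

The law giving the lower bound depends on $\varepsilon$. Nevertheless, the exponent of the logarithm is also the right one for fixed laws, along a sequence of trimming levels.

**Theorem 2.3** *(a) For every $P\in\mathcal F_2$, $\tau_{1-\varepsilon}(P)=o(\varepsilon^2/\log^2(1/\varepsilon))$ as $\varepsilon\to0$.*

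*(b) Let $\omega$ be any positive function with $\omega(\varepsilon)\to0$ as $\varepsilon\to0$. Then all $P$ in a dense $G_\delta$ subset of $(\mathcal F_2,\mathcal W_2)$ satisfy*
$$\limsup_{\varepsilon\to0}\frac{\tau_{1-\varepsilon}(P)}{\omega(\varepsilon)\psi(\varepsilon)}=\infty.$$

The lower bounds in Theorems 2.2 and 2.3 rest on part (b) of the next result.

**Theorem 2.4** *(a) If $f$ is nondecreasing and $\mathrm{Var}f(Z)\le1$, then $\Theta_f(\delta)\ge c\,\delta\log(1/\delta)$ for $0<\delta\le1$.*

*(b) For every sufficiently small $\delta_0>0$ there is a nondecreasing step function $g$ on $\mathbb R$ such that*
$$\Theta_g(\delta)\le C\,\delta\,\log(1/\delta_0)\,(\log\log(1/\delta_0))^2\qquad\text{for all }\delta\ge\delta_0.$$
*Moreover, $\sup_x|g(x)-x|$ is at most 1 and tends to 0 as $\delta_0\to0$.*

We do not know whether the iterated logarithms in these results can be removed, and we have not determined $D(\alpha)$ at intermediate levels.

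### 2.3 Consequences for samples.

Let $P_n$ be the empirical distribution of a sample and $s_n^2$ its variance. The statistic of Alvarez-Esteban et al. (2010) is $T_{n,\alpha}=\tau_\alpha(P_n)$. Hence every sample satisfies
$$T_{n,\alpha}\le D(\alpha)\,s_n^2.$$
For fixed $\alpha$, the supremum of $T_{n,\alpha}/s_n^2$ over nonconstant samples of size $n$ tends to $D(\alpha)$. This follows from (2), because each law in $\mathcal F_2$ is a $\mathcal W_2$-limit of empirical measures.

The function $D$ also limits the thresholds that it makes sense to test. If $\Delta_0^2>s^2D(\alpha)$, the hypothesis $\tau_\alpha(P)\ge\Delta_0^2$ contains no law with variance at most $s^2$. Rejecting it then says nothing about the shape of such a law. We have not tried to make the constants in Theorem 2.2 small enough for numerical use.

## 3 Examples

### 3.1 Example 1, smooth laws and atoms.

The obvious candidates for severe nonnormality are far from extremal under heavy trimming. If $P$ has an atom of mass at least $\varepsilon$, a horizontal line gives $\tau_{1-\varepsilon}(P)=0$. In particular, the two-point laws of Theorem 2.1 are at distance zero once $\alpha\ge1/2$.

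If $f$ is twice continuously differentiable near some point, keeping a short interval around it and using the tangent line gives $\tau_{1-\varepsilon}(P)=O(\varepsilon^4)$. This covers the exponential and chi-square laws and all finite normal mixtures.

### 3.2 Example 2, averages of roundings.

The law behind Theorem 2.4(b) is that of
$$g(Z)=\frac{q_0(Z)+q_1(Z)+\dots+q_N(Z)}{N+1}.$$
Here $q_k$ rounds down to a grid of mesh $b^{-k}$, with $b$ about $\log N$. The grid used by $q_{k+1}$ is shifted separately on each interval where $q_k$ is constant. These laws converge to $N(0,1)$ in $\mathcal W_2$, although they are nearly the least normal ones at the trimming level for which they are built.

The following description may help in reading the proof. Seen at scale $b^{-k}$, the graph consists of segments of slope about $1-k/N$, so each direction is followed at only one scale. Before that scale, a line with this direction is near at most one segment. After $i$ further scales, each segment near the line produces a second one with probability about $1/i$. The number of such segments therefore grows like $i$. The angle at which they cross the line also grows like $i$, and the two effects cancel. The difficulty is to make them nearly cancel for all lines at once.

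### 3.3 Example 3, the variance after trimming.

Alvarez-Esteban et al. (2010) standardize $\tau_\alpha$ by the variance of the trimmed law. The result is one minus a squared correlation in the trimmed probability plot. For this ratio the supremum is 1 at every level $\alpha=1-\varepsilon$, as lognormal laws show.

Let $Z'$ follow any $\alpha$-trimming of $N(0,1)$, and let $Y=e^{\gamma Z'}$. Fix $\eta<1/2$, and let $u$ be the $(1-2\eta)$-quantile of $Z'$. The density of $Z'$ is at most $1/\varepsilon$, so its $(1-\eta)$-quantile is at least $u+\varepsilon\eta$. Hence
$$E[Y^2;Z'\le u]\le\eta^{-1}e^{-2\gamma\varepsilon\eta}EY^2.$$
Also $EZ'^4\le3/\varepsilon$ and $\mathrm{Var}Z'\ge\varepsilon^2/12$. As $\gamma\to\infty$, the Cauchy–Schwarz inequality gives, uniformly in the trimming,
$$EY\le(\sqrt{2\eta}+o(1))\|Y\|_2,\qquad |\mathrm{Cov}(Y,Z')|\le(C(\eta/\varepsilon)^{1/4}+o(1))\|Y\|_2.$$
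Since $\eta$ is arbitrary, $\mathrm{Corr}(Y,Z')\to0$ uniformly in the trimming.

## A Appendix

We write $|A|$ for the Lebesgue measure of a set $A$. The upper bounds under heavy trimming come from the following lemma.

**Lemma A.1** *Let $f$ be nondecreasing and let $I\subset(-1,1)$ be an open interval of length $\ell$. Suppose that, for some $s\ge0$ and $\eta>0$, the total variation of $f(x)-sx$ on $I$ is at most $\eta\ell$. Then*
$$\Theta_f(\delta)\ge\frac{\delta}{150\,\eta}\log\frac{\eta\ell}{2\delta},\qquad0<\delta<\eta\ell/2.$$

**Proof.** For $0<r\le\ell/2$, let $I_r=\{x:x,x+r\in I\}$ and $S_r(x)=(f(x+r)-f(x))/r\ge0$. We have $|I_r|\ge\ell/2$ and $\int_{I_r}|S_r-s|\le\eta\ell$. Hence $|S_r-s|\le4\eta$ on a subset of $I_r$ of measure at least $\ell/4$.

Take $x$ in this subset and $r\ge\delta/\eta$. Every $\sigma\in[S_r(x),S_r(x)+\delta/r]$ belongs to $\Sigma=[s-4\eta,s+5\eta]\cap[0,\infty)$ and satisfies $|f(x+r)-f(x)-\sigma r|\le\delta$. By Fubini's theorem,
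$$\int_\Sigma\int_I\big|\{x'\in I:|f(x')-f(x)-\sigma(x'-x)|\le\delta\}\big|\,dx\,d\sigma\ \ge\ \int_{\delta/\eta}^{\ell/2}\frac\ell4\,\frac\delta r\,dr.$$
The left side is at most $9\eta\ell\,\Theta_f(\delta)/\phi(1)$, and $36/\phi(1)<150$. ■

We turn to the construction. Let $N$ be a large integer and put
$$b=\lceil\log N\rceil\ge8,\qquad\Gamma=(\log b)(\log N)^2,\qquad\beta=1+7/b,\qquad M=b(N^22^N+N).$$
To each word $v$ over $\{0,\dots,b\}$ of length $|v|<N$ we attach an *offset* $U_v\in\{0,1/M,\dots,(M-1)/M\}$.

Each word $w$ with $|w|\le N$ is the root of a tree of nested partitions of $[0,1)$. Put $a^w_\emptyset=0$ and $J^w_\emptyset=[0,1)$. For $|v|=k<N-|w|$ and $0\le i\le b$, put
$$a^w_{vi}=a^w_v+(i-U_{wv})\,b^{-k-1},\qquad J^w_{vi}=J^w_v\cap[a^w_{vi},\,a^w_{vi}+b^{-k-1}).$$
We call $J^w_v$ a *cell* of generation $|v|$. It is contained in $[a^w_v,a^w_v+b^{-|v|})$, and so it is partitioned by its $b+1$ children, some of which may be empty. For $x\in J^w_v$ with $|v|=k$, let $q^w_k(x)=a^w_v$, and define
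$$R^w_k(x)=\sum_{i=1}^k(x-q^w_i(x)).$$
Then $0\le x-q_k^w(x)<b^{-k}$, and $R^w_k$ is affine with slope $k$ on each cell of generation $k$.

We omit the superscript when $w$ is empty. If $|w|=j$, $x\in J_{wv}$ and $|v|=k$, the definitions give
$$x':=b^j(x-a_w)\in J^w_v,\qquad R_{j+k}(x)=R_j(x)+b^{-j}R^w_k(x').\tag{A.1}$$

Let $\lambda(x)=mx+y$. A cell of generation $k$ in the tree of $w$ is *$\rho$-close* if it contains a point $x$ with
$$|R^w_k(x)+\lambda(x)|\le\rho\,b^{-k-1}.$$
We denote by $K^w_k(\lambda)$ and $\tilde K^w_k(\lambda)$ the numbers of 2-close and 3-close cells of generation $k$. Clearly $K_k^w\le\tilde K_k^w$.

**Lemma A.2** *Let $J=J^w_v$ with $|v|=k<N-|w|$. Put $t=m+k$, and let $\xi\le b+1$ be the number of 3-close children of $J$.*

*(a) If $\xi\ge1$, then $J$ is 2-close.*

*(b) We have $\xi\le1$ if $t\le-1$, $\xi\le5$ if $|t|\ge1/2$, and $\xi\le2$ if $t\ge2$.*

*(c) Suppose that $2\le t\le N^22^N+N$. If the offsets of earlier generations are fixed and $U_{wv}$ is uniformly distributed, then $\mathbb P(\xi=2)\le\beta/t$.*

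**Proof.** Put $d=b^{-k-1}$. Part (a) follows from $|R^w_{k+1}-R^w_k|<d$ and $d+3d/b\le2d$.

For the rest we may assume that $J$ is nonempty. Let $A$ be the affine function of slope $t$ that agrees with $R^w_k+\lambda$ on $J$, and write $a_i=a^w_{vi}$. On the $i$th child,
$$R^w_{k+1}(x)+\lambda(x)=A(a_i)+(t+1)(x-a_i),\qquad0\le x-a_i<d.$$
If this child is 3-close, then $A(a_i)$ lies in a closed interval of length $(|t+1|+6/b)d$ that depends only on $t$, $b$ and $d$. Now
$$A(a_i)=A(a^w_v)+t(i-U_{wv})d.$$
So, for $t\ne0$, the number $i-U_{wv}$ must lie in a closed interval determined by the earlier offsets, of length $(|t+1|+6/b)/|t|$. In the three cases of (b) this length is less than 1, 5 and 2, respectively. This proves (b).

For $t\ge2$ the length is $1+(1+6/b)/t$. Two values of $i$ can qualify only if $U_{wv}$ lies, modulo 1, in a fixed arc of length $(1+6/b)/t$. This has probability at most $(1+6/b)/t+1/M\le\beta/t$. ■

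The next result is the core of the proof. The trees are too numerous for a union bound, so we use the local lemma in the following form. Consider finitely many events, each determined by a specified set of independent variables. Suppose that, for each event, the probabilities of all the events that share a variable with it, itself included, add up to at most $1/4$. Then with positive probability none of them occurs. This follows from Lemma 5.1.1 of Alon and Spencer (2008), taking the weight of each event to be twice its probability.

**Proposition A.3** *For $N$ large enough, the offsets can be chosen so that*
$$K^w_n(\lambda)\le C\kappa\,\Gamma\,(n+1)$$
*for $\kappa\in\{1,N\}$, all words $w$, all $0\le n\le N-|w|$, and all affine $\lambda$ with slope in $[-1,N^22^\kappa]$.*

**Proof.** We choose the offsets independently and uniformly, and argue in four steps.

*Step 1: thresholds.* Let $z_0=\dots=z_4=400\,\Gamma$. For $n\ge5$, let $k$ be the power of 2 with $k<n\le2k$, and put
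$$\eta_k=\frac12\Big(\frac1{\log N}+\frac1{\sqrt k}\Big),\qquad\Pi_n=\Big(\frac{n-1}{k-1}\Big)^\beta,\qquad z_n=(1+\eta_k)\,\Pi_n\,z_k.$$
The sum of the $\eta_k$ over the powers of 2 in $[4,N]$ is at most 2. Also $N^{\beta-1}\le e^7$. Therefore
$$100\,\Gamma n\le z_n\le C\,\Gamma n,\qquad4\le n\le N.\tag{A.2}$$
We shall prove that $K^w_n(\lambda)\le\kappa z_n$.

For $n\le4$ this holds for any offsets. Indeed, at most one of $m,m+1,m+2$ has modulus less than $1/2$, and $m+3\ge2$. Lemma A.2 thus gives $K^w_n(\lambda)\le50(b+1)\le z_n$.

*Step 2: bad events.* Fix $w$, $\kappa$ and $5\le n\le N-|w|$, and let $k$ be as in Step 1. Let $\mathcal L_{n,\kappa}$ be the set of functions $mx+y$ with
$$m,y\in b^{-n-1}\mathbb Z,\qquad-1\le m\le N^22^\kappa,\qquad|y|\le N^22^\kappa+1.$$
It has at most $36N^44^\kappa b^{6k}$ elements. For $\lambda\in\mathcal L_{n,\kappa}$, consider the event
$$B=\big\{K^w_i(\lambda)\le\kappa z_i\text{ for }0\le i<n,\quad\tilde K^w_n(\lambda)>\kappa z_n\big\}.$$
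We drop $w$ and $\lambda$ from the notation while estimating its probability.

Let $\mathcal G_i$ be generated by the $U_{wv}$ with $|v|<i$. For $k\le i<n$, Lemma A.2 shows that, given $\mathcal G_i$, the count $\tilde K_{i+1}$ is a sum of $K_i$ independent variables $\xi\le2$. Each has $\mathbb P(\xi=2\mid\mathcal G_i)\le p_i:=\beta/(i-1)$. If $0\le u<1/(1+p_i)$, then
$$E\big[(1-u)^{-\xi}\mid\mathcal G_i\big]\le\frac{1-(1-p_i)u}{(1-u)^2}\le\frac1{1-(1+p_i)u}.$$
Since $1+p_i\le(i/(i-1))^\beta$, we have $\prod_{i=k}^{n-1}(1+p_i)\le\Pi_n$. Iterating, and using $K_i\le\tilde K_i$, we obtain
$$E\big[(1-u)^{-\tilde K_n}\mid\mathcal G_k\big]\le(1-\Pi_nu)^{-K_k},\qquad0\le u<1/\Pi_n.$$
Take $u=\eta_k/(2\Pi_n)$ and apply Markov's inequality on $\{K_k\le\kappa z_k\}$. As $-\log(1-x)\le x+x^2$ on $[0,1/2]$,
$$\mathbb P(B)\le(1-u)^{(1+\eta_k)\Pi_n\kappa z_k}(1-\eta_k/2)^{-\kappa z_k}\le\exp(-\kappa\eta_k^2z_k/4).$$
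By (A.2),
$$\frac{\eta_k^2z_k}4\ge\frac{100\,\Gamma k}{16}\Big(\frac1{\log^2N}+\frac1k\Big)\ge6(k\log b+\Gamma).$$
Consequently,
$$\sum_{\lambda\in\mathcal L_{n,\kappa}}\mathbb P(B)\le36N^44^\kappa e^{-6\kappa\Gamma}\le144N^4e^{-6\Gamma}.\tag{A.3}$$

*Step 3: localization.* For an outcome in $B$, let $S$ be the set of words $wv$ such that $|v|<n$ and $J^w_v$ is 2-close. By (A.2), $S$ has at most $CN^3\Gamma\le N^4$ elements.

By Lemma A.2(a), every 3-close cell other than the root has a 2-close parent. Whether a cell is close depends only on the offsets of its proper ancestors. Induction on the generation therefore shows that any outcome with the same offsets on $S$ has the same 2-close and 3-close cells up to generation $n$. In particular it lies in $B$ and gives the same set $S$. Hence $B$ is a disjoint union of cylinder events, each prescribing at most $N^4$ offsets.

Consider all these cylinders, for all $w,n,\kappa,\lambda$. A cylinder that involves a given offset $U_{v'}$ comes from a prefix $w$ of $v'$. There are at most $N$ choices of $w$, at most $N$ choices of $n$, and two of $\kappa$. By (A.3), the probabilities of the cylinders that involve $U_{v'}$ add up to at most
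$$288N^6e^{-6\Gamma}\le\frac1{4N^4}$$
for large $N$. The local lemma applies to the cylinders. We can thus fix offsets for which none of the events $B$ occurs.

*Step 4: all lines.* Fix $w$ and $\kappa$, and let $n\ge5$. Suppose that $K^w_i(\lambda)\le\kappa z_i$ for all $i<n$ and all $\lambda$ with slope in $[-1,N^22^\kappa]$. Since no bad event occurs, $\tilde K^w_n(\lambda')\le\kappa z_n$ for every $\lambda'\in\mathcal L_{n,\kappa}$.

Now let $\lambda(x)=mx+y$ have slope in that range, with $K^w_n(\lambda)>0$. As $0\le R^w_n\le1/(b-1)$, we have $|\lambda(x)|\le1$ at some point of $[0,1)$, so $|y|\le|m|+1$. Rounding $m$ and $y$ gives $\lambda'\in\mathcal L_{n,\kappa}$ with $|\lambda-\lambda'|\le b^{-n-1}$ on $[0,1)$. Then
$$K^w_n(\lambda)\le\tilde K^w_n(\lambda')\le\kappa z_n,$$
which completes the induction. ■

**Corollary A.4** *With these offsets and $d=b^{-N-1}$, every affine function $\lambda$ satisfies*
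$$\big|\{x\in[0,1):|R_N(x)+\lambda(x)|\le2d\}\big|\le C\,\Gamma d.$$

**Proof.** Let $m$ be the slope of $\lambda$. On each cell of generation $N$, the function $R_N+\lambda$ has slope $m+N$. The measure in question is therefore at most
$$K_N(\lambda)\,\min\{bd,\ 4d/|m+N|\}.\tag{A.4}$$

Suppose first that $m\ge-1$. If $m\le2N^2$, Proposition A.3 with $\kappa=1$ gives $K_N\le C\Gamma N$. If $2N^2<m\le N^22^N$, the choice $\kappa=N$ gives $K_N\le C\Gamma N^2$. If $m>N^22^N$, Lemma A.2 gives $K_N\le2^N$. In each case (A.4) is at most $C\Gamma d$.

Suppose now that $m<-1$, and let $j$ be the integer with $m+j\in[-1,0)$. By Lemma A.2, $K_i\le1$ for $i\le\min(j,N)$. If $j\ge N-1$, then $K_N\le b+1$, and (A.4) is at most $b(b+1)d\le C\Gamma d$.

If $j\le N-2$, all 2-close cells of generation $N$ descend from a single cell $J_w$ with $|w|=j$. On this cell, (A.1) gives
$$R_N(x)+\lambda(x)=b^{-j}\big(R^w_{N-j}(x')+\lambda'(x')\big),$$
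where $\lambda'$ is affine with slope $m+j$. Hence
$$K_N(\lambda)\le K^w_{N-j}(\lambda')\le C\Gamma(N-j+1).$$
Since $m+N\ge N-j-1\ge1$, the conclusion follows from (A.4). ■

**Proof of Theorem 2.4.** (a) Comparing two independent copies of $f(Z)$ gives
$$1\ge\mathrm{Var}f(Z)\ge\Phi(-1)^2(f(1)-f(-1))^2.$$
Thus $f(1)-f(-1)\le8$, and Lemma A.1 applies with $I=(-1,1)$, $s=0$ and $\eta=4$.

(b) Let $N$ be the least large integer with $b^{-N}\le\delta_0$. For small $\delta_0$ we have $N\log b\le2\log(1/\delta_0)$, and so
$$N\Gamma\le C\log(1/\delta_0)(\log\log(1/\delta_0))^2.$$
Take the offsets of Proposition A.3. Extend each $q_k$ to $\mathbb R$ by $q_k(x+1)=q_k(x)+1$, so that $q_0(x)=\lfloor x\rfloor$, and put
$$g=\frac1{N+1}\sum_{k=0}^Nq_k.$$
Then $|g(x)-x|\le2/N$.

To check monotonicity, let $x<x'$. If all the $q_k$ agree at these points, then $g(x)=g(x')$. Otherwise let $k$ be the first index where they differ. Then $q_k(x')-q_k(x)\ge b^{-k}$, while $q_i(x')-q_i(x)>-b^{-i}$ for $i>k$. Since $\sum_{i>k}b^{-i}<b^{-k}$, we get $g(x')>g(x)$.

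For each integer $j$, the function $(N+1)(g(x)-\mu-\sigma x)$ equals $-(R_N+\lambda)(x-j)$ on $[j,j+1)$, for some affine $\lambda$. If $\delta\ge\delta_0$, the interval $[-(N+1)\delta,(N+1)\delta]$ is covered by at most $(N+1)\delta/d$ intervals of length $4d$, where $d=b^{-N-1}$. Corollary A.4 now gives
$$\Theta_g(\delta)\le C(N+1)\Gamma\delta\sum_{j\in\mathbb Z}\ \sup_{[j,j+1)}\phi\ \le\ CN\Gamma\delta.\qquad■$$

**Proof of Theorems 2.2 and 2.3.** We begin with the upper bounds. Under the assumptions of Lemma A.1, take $\delta=400\eta\varepsilon/\log(1/\varepsilon)$. For $\varepsilon$ below a threshold depending only on $\ell$, we have $\log(\eta\ell/(2\delta))\ge\frac12\log(1/\varepsilon)$, so $\Theta_f(\delta)>\varepsilon$. By (3),
$$\tau_{1-\varepsilon}(P)\le(400\eta)^2\varepsilon^2/\log^2(1/\varepsilon).\tag{A.5}$$
When $\mathrm{Var}(P)=1$ we may take $\ell=2$ and $\eta=4$, as above. This is the upper bound in Theorem 2.2.

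For a fixed $P$, the differentiation theorem for measures provides $x_0\in(-1,1)$ and $s=f'(x_0)\ge0$ such that the total variation of $f(x)-sx$ on $(x_0-r,x_0+r)$ is $o(r)$. Thus (A.5) holds for every $\eta>0$ once $\varepsilon$ is small enough. This proves Theorem 2.3(a).

For the lower bounds, let $g$ be given by Theorem 2.4(b) with $\delta_0=\varepsilon^2$. Write its bound as $\Theta_g(\delta)\le A\delta$, where $A=C\log(1/\varepsilon)(\log\log(1/\varepsilon))^2$. Note that $\|g(Z)\|_2\le2$.

Fix $a>0$ and a nondecreasing function $f_0$ that takes $r$ values. Let $P_\varepsilon$ be the law of $f(Z)$, where $f=f_0+ag$. Splitting according to the value of $f_0$, we get
$$\Theta_f(\delta)\le r\,\Theta_g(\delta/a)\le rA\delta/a,\qquad\delta\ge a\varepsilon^2.$$
For small $\varepsilon$ we may take $\delta=a\varepsilon/(2rA)$, and (3) gives
$$\tau_{1-\varepsilon}(P_\varepsilon)\ge c\,(a/r)^2\,\psi(\varepsilon).\tag{A.6}$$
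With $f_0=0$ and $a=1$ we have $\mathrm{Var}(P_\varepsilon)\le4$, and Theorem 2.2 follows.

Finally, for $j\ge3$, let $O_j$ be the set of $P$ such that $\tau_{1-\varepsilon}(P)>j\,\omega(\varepsilon)\psi(\varepsilon)$ for some $\varepsilon<1/j$. It is open by (2). The law $P_\varepsilon$ is within $2a$ of the law of $f_0(Z)$, and by (A.6) it belongs to $O_j$ for small $\varepsilon$. Since finitely supported laws are dense in $\mathcal F_2$, so is $O_j$. The space $(\mathcal F_2,\mathcal W_2)$ is complete, and Baire's theorem applied to $\bigcap_jO_j$ proves Theorem 2.3(b). ■

**Proof of Theorem 2.1.** Write $L=\log(1/\alpha)$. For the upper bound, let $X=f(Z)$ have mean 0 and variance 1. Put $\sigma=E(XZ)>0$ and $V=X-\sigma Z$, so that $EV^2=1-\sigma^2$. Let $H$ be a $(1-\alpha)$-quantile of $|V|$. Discarding the largest values of $|V|$ in (1) gives
$$(1-\alpha)\tau_\alpha(P)\le1-\Lambda,\qquad\Lambda:=\sigma^2+\alpha H^2+E(V^2-H^2)_+.$$
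It suffices to show that $\Lambda\ge(2-o(1))\sqrt{\alpha L}$ uniformly in $P$. We may therefore assume that $\Lambda\le2\sqrt{\alpha L}$.

Fix $\eta\in(0,1)$ and let $t=\sqrt{(1-\eta)L}$. Then $\sigma^2/\phi(t)\le C\sqrt L\,\alpha^{\eta/2}\to0$.

The variable $Y=X-f(0)$ has the sign of $Z$, so $\sigma=E|YZ|$. On each half-line, $|Y|$ is nondecreasing in $|Z|$. Chebyshev's association inequality then gives $E|Y|\le2\sigma$. Hence $|f(0)|\le2\sigma$ and $\|V-Y\|_2\le3\sigma$. Monotonicity also gives $|Y|\le\sigma/\phi(t)$ on $\{|Z|\le t\}$, because $E[Z;Z>t]=\phi(t)$. It follows that
$$E[V^2;|Z|\le t]\le4\sigma^2/\phi(t)+18\sigma^2\to0$$
and
$$E[|V|;|Z|>t]\le\sigma/t+3\sigma\,\mathbb P(|Z|>t)^{1/2}=(1+o(1))\,\sigma/t.$$
Using $V^2\le H|V|+(V^2-H^2)_+$, we obtain
$$1-o(1)=E[V^2;|Z|>t]\le(1+o(1))H\sigma/t+\Lambda.$$
Thus $H\sigma\ge(1-o(1))t$, and
$$\Lambda\ge2\sqrt\alpha\,H\sigma\ge(2-o(1))\sqrt{(1-\eta)\alpha L}.$$
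Letting $\eta\to0$ proves the upper bound.

For the lower bound, let $p=\sqrt{\alpha/L}$, $t=\Phi^{-1}(1-p)$ and $X=\mathbf 1_{\{Z>t\}}$. Take any $\theta$ admissible in (1), any $W=\mu+\sigma Z$, and put $\rho=\|W\|_2$. Since $EW^4\le3\rho^4$, the Cauchy–Schwarz inequality gives
$$E[(1-\theta(Z))W^2]\le\sqrt{3\alpha}\,\rho^2,\qquad E[X|W|]\le\rho\sqrt{p^2+\phi(t)^2}.$$
Therefore
$$E[\theta(Z)(X-W)^2]\ge p-\alpha-2\rho\sqrt{p^2+\phi(t)^2}+(1-\sqrt{3\alpha})\rho^2\ge p-\alpha-\frac{p^2+\phi(t)^2}{1-\sqrt{3\alpha}}.$$
Now $\phi(t)^2\sim2p^2\log(1/p)\sim p^2L$ and $\mathrm{Var}X\le p$. The law $P$ of $X$ thus satisfies
$$\frac{\tau_\alpha(P)}{\mathrm{Var}(P)}\ge1-\frac\alpha p-(1+o(1))\,pL=1-(2+o(1))\sqrt{\alpha L}.\qquad■$$

## References

Alon, N. and Spencer, J.H. (2008). *The Probabilistic Method*, 3rd ed. Wiley.

Alvarez-Esteban, P.C.; del Barrio, E.; Cuesta-Albertos, J.A. and Matrán, C. (2008). Trimmed comparison of distributions. *J. Amer. Statist. Assoc.*, **103**, 697–704.

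Alvarez-Esteban, P.C.; del Barrio, E.; Cuesta-Albertos, J.A. and Matrán, C. (2010). Assessing when a sample is mostly normal. *Comput. Statist. Data Anal.*, **54**, 2914–2925.

Carbery, A. (2009). Large sets with limited tube occupancy. *J. London Math. Soc.*, **79**, 529–543.

Erdős, P. and Lovász, L. (1975). Problems and results on 3-chromatic hypergraphs and some related questions. In *Infinite and Finite Sets*, Vol. II, 609–627. North-Holland.

Kaufman, R. (1968). On Hausdorff dimension of projections. *Mathematika*, **15**, 153–155.

Keich, U. (1999). On $L^p$ bounds for Kakeya's maximal function and the Minkowski dimension in $\mathbb R^2$. *Bull. London Math. Soc.*, **31**, 213–221.

Korsky, S. (2026). North-east lattice paths with few collinear vertices. arXiv:2607.02832.

Munk, A. and Czado, C. (1998). Nonparametric validation of similar distributions and assessment of goodness of fit. *J. Roy. Statist. Soc. Ser. B*, **60**, 223–241.

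Rousseeuw, P.J. (1984). Least median of squares regression. *J. Amer. Statist. Assoc.*, **79**, 871–880.

Sawyer, E. (1987). Families of plane curves having translates in a set of measure zero. *Mathematika*, **34**, 69–76.

Shapiro, S.S. and Wilk, M.B. (1965). An analysis of variance test for normality (complete samples). *Biometrika*, **52**, 591–611.

Shmerkin, P. and Suomala, V. (2015). Sets which are not tube null and intersection properties of random measures. *J. London Math. Soc.*, **91**, 405–422.
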